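\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assum}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Av}{\mathcal{A}}
\newcommand{\ps}{p^{\star}}

\begin{document}

\title{Exact parameter estimation for a class of nonlinear stochastic systems in closed loop using a multi-observer of fixed size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-4em}

\begin{abstract}
Under process and measurement noise, the known guarantees for supervisory observers and for recursive particle maximum likelihood contain an error margin. We show that the margin can be removed without letting the estimator grow. We consider partially observed nonlinear discrete-time systems whose noise laws are known up to the parameter, whose output density is bounded above and below, and whose optimal predictor forgets its initial condition and is continuous in the parameter, uniformly in the data. The input may come from an unknown causal feedback. Under a persistency of excitation condition, three noise-driven copies of the model and a supervisor that stores no data yield estimates which converge globally and almost surely to the true parameter. Under additional drift, positivity and smoothness conditions, and with quadratic excitation, a bank of fixed size attains the error $O(t^{-a})$ for any prescribed $a<1/2$. No estimator exceeds the exponent $1/2$ uniformly in the parameter. The assumptions other than excitation are verified for dissipative systems with Gaussian noise and a clipped sensor, including a neural mass model.
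\end{abstract}

\section{Introduction} \label{sec:intro}
Recursive parameter estimation for partially observed stochastic systems is well understood in the linear Gaussian case, where a Kalman filter computes the likelihood of each parameter value exactly \cite{magill}. For nonlinear systems, the optimal filter is finite-dimensional only in exceptional cases \cite{ferrante}. An algorithm of fixed order must then use an approximate filter, and the approximation error typically becomes a bias in the parameter estimate. The extended Kalman filter may be biased or diverge \cite{ljung}. Particle and ensemble methods replace the filter by a finite sample (\emph{e.g.} \cite{kantas,crisan,barat}). For recursive particle maximum likelihood, convergence is proved to a neighbourhood of the stationary points of the likelihood, whose radius tends to zero as the number of particles tends to infinity \cite{tadic}.

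Chong, Ne\v{s}i\'c, Postoyan and Kuhlmann \cite{chong} obtained global guarantees for deterministic systems by running one observer for each sample of the parameter set and letting a supervisor select among them. They asked for an extension to noisy systems, and for stochastic guarantees stronger than those of nonlinear Kalman filters. Bounded noise is treated in \cite{meijer}, and in the search-based observer of \cite{tyukin}, with a margin that depends on the noise level. Adding observers does not remove this margin. Take the stable system $x_{t+1}=\ps x_t+w_t$, $y_t=x_t+v_t$ with independent white noises, and the observers $\hat x_{t+1}=p\,y_t$. The mean square output error is minimal at $p=\ps\,\mathrm{var}(x)/(\mathrm{var}(x)+\mathrm{var}(v))$.

We ask whether an estimator of \emph{fixed order}, that is, one which carries a fixed number of variables from each instant to the next, can converge to the true parameter even though it cannot compute the optimal filter. We allow the input to be generated by a feedback that the estimator does not know. For discrete-time systems with known noise laws and an output density bounded above and below, we prove the following.
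\begin{itemize}
\item Suppose that the optimal predictor forgets its initial condition and is continuous in the parameter, and that a persistency of excitation (PE) condition holds. Then \emph{three} copies of the model suffice for global almost sure convergence, whatever the noise level and the number of parameters (Theorem \ref{thm:static}). The PE condition is necessary for any estimator to locate the parameter within a uniformly bounded time (Proposition \ref{prop:necessary}).
\item Under drift, positivity and smoothness conditions and quadratic PE, for every $a<1/2$ a bank of fixed size gives the error $O(t^{-a})$ (Theorem \ref{thm:dynamic}). The size of the bank thus affects the exponent and not the limit. The exponent $1/2$ cannot be exceeded uniformly in the parameter, even with unlimited memory (Proposition \ref{prop:lower}).
\end{itemize}
To our knowledge, no estimator of fixed order was previously shown to converge globally and exactly for such systems under unknown feedback.

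The main ingredient is a new monitoring signal. A particle approximation of the filter is biased, but its unnormalised version is not \cite{delmoral}. We multiply independent unnormalised approximations so that the conditional mean of the product is a positive weight times an inner product of \emph{exact} prediction errors. The weight depends on the data and cannot be computed. We show that it does not prevent a correct selection, and that a finite bank makes its statistical cost an arbitrarily small power of time.

Several of the ideas have predecessors. The closest is McFadden's method of simulated moments \cite{mcfadden}, where a fixed number of simulations per observation suffices because the simulation errors enter linearly and independently. Its extensions to dynamic models \cite{duffie,gourieroux} compare statistics of real and simulated records, so they need an input that is independent of the noise or a controller that can be simulated. Unbiased particle likelihoods are the basis of the offline methods in \cite{andrieu}, which revisit the whole record. Restarting the filter on blocks of data is used in \cite{ryden}, and selection by the worst pairwise comparison is classical in density estimation \cite{devroye}. The architecture and the zoom-in procedure come from \cite{chong}.

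The results concern what is possible at fixed order, and we make no claim about practical speed. The constants are large, and the search time grows exponentially with the number of parameters.

Section \ref{sec:prelim} fixes the notation and Section \ref{sec:prob} states the problem. The two estimators are given in Sections \ref{sec:static} and \ref{sec:dynamic}. Section \ref{sec:appl} provides sufficient conditions for the assumptions, Section \ref{sec:example} treats a neural mass model, and Section \ref{sec:concl} lists open questions. The proofs are collected in the Appendix.

\section{Preliminaries} \label{sec:prelim}
We write $|\cdot|$ for the infinity norm of a vector and $\mathcal{H}(c,r):=\{p:|p-c|\le r\}$. The \emph{$M$-grid} of a hyperrectangle in $\mathbb{R}^{n_p}$ consists of the centres of the $M^{n_p}$ cells obtained by cutting each edge into $M$ equal parts. For a measure $\eta$, we let $\eta(\varphi):=\int\varphi\,d\eta$. The Dirac mass at $x$ is $\delta_x$. For functions of the output, $\|\cdot\|_\infty$ is the supremum norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the inner product and norm of $L^2(\lambda)$, where $\lambda$ is the probability measure in Assumption \ref{ass:sensor}. A function of class $\mathcal{K}_\infty$ is continuous, strictly increasing, unbounded and zero at zero.

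\section{Problem formulation} \label{sec:prob}
We study the system
\begin{equation}
x_{t+1}=f(x_t,\ps,u_t,w_t),\qquad y_t=h(x_t,\ps,v_t),\qquad t=0,1,\dots, \label{eq:plant}
\end{equation}
with state $x_t\in X\subset\mathbb{R}^{n_x}$, measured input $u_t\in U$ and measured output $y_t\in Y$. All sets and maps are Borel. The unknown parameter $\ps$ lies in a known hypercube $\Theta=\mathcal{H}(p_c,\Delta)\subset\mathbb{R}^{n_p}$. The noises $(w_t)$ and $(v_t)$ are i.i.d.\ sequences, independent of each other and of $x_0$. Their laws are known and can be sampled. Unknown noise intensities may be included in $\ps$. The law $\nu$ of $x_0$ need not be known.

\begin{assum} \label{ass:sensor}
There are a probability measure $\lambda$ on $Y$ and $K\ge1$ such that, for all $x\in X$ and $p\in\Theta$, the variable $h(x,p,v_t)$ has a known density $g_p(\cdot|x)$ with respect to $\lambda$, and $K^{-1}\le g_p(y|x)\le K$ for all $y\in Y$. \hfill$\Box$
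\end{assum}

Our estimators are randomised and work on consecutive time intervals, called \emph{blocks}, whose end points are deterministic. The controller may be randomised as well. All random draws are independent of each other and of $(x_0,w,v)$. Let $\F_t$ be generated by the pairs $(y_s,u_s)$ with $s<t$, the controller's draws before time $t$, and the estimator's draws in the blocks that end before time $t$. The input $u_t$ may be any function of these variables, of $y_t$ and of a new draw. This function is unknown to the estimator. In particular, the controller may use the current parameter estimate, but not the estimator's draws in the current block.

The assumptions and proofs refer to the optimal predictor, which is never computed. Fix a \emph{record}, that is, a deterministic sequence $(y_s,u_s)$. Let $P_{p,u}(x,\cdot)$ be the law of $f(x,p,u,w_t)$, and let $(X_s)_{s\ge\tau}$ be the Markov chain with $X_\tau\sim\eta$ and kernels $P_{p,u_s}$. For $t\ge\tau$, define
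\begin{equation}
\begin{gathered}
Z^p_{\tau,t}[\eta]:=\E\prod_{s=\tau}^{t-1}g_p(y_s|X_s),\qquad
\pi^p_{\tau,t}[\eta](\varphi):=\frac{\E\big[\varphi(X_t)\prod_{s=\tau}^{t-1}g_p(y_s|X_s)\big]}{Z^p_{\tau,t}[\eta]},\\
q^p_{\tau,t}[\eta](y):=\pi^p_{\tau,t}[\eta]\big(g_p(y|\cdot)\big).
\end{gathered} \label{eq:predictor}
\end{equation}
The densities $q^p_{\tau,t}[\eta]$ take values in $[K^{-1},K]$. For $\tau\le s\le t$,
\begin{equation}
\pi^p_{\tau,t}[\eta]=\pi^p_{s,t}\big[\pi^p_{\tau,s}[\eta]\big],\qquad
Z^p_{\tau,t}[\eta]=\prod_{j=\tau}^{t-1}q^p_{\tau,j}[\eta](y_j). \label{eq:semigroup}
\end{equation}
We fix a point $x^\circ\in X$ and omit $[\eta]$ when $\eta=\delta_{x^\circ}$. We also write $q^p_t:=q^p_{0,t}[\nu]$ and $q^\star_t:=q^{\ps}_t$. By Bayes' rule, $q_t^\star$ evaluated on the observed record is the conditional density of $y_t$ given $\F_t$, whatever the feedback.

The objective is an estimator of fixed order, using a fixed number of evaluations of $f$, $h$ and $g$ per time step, whose estimate $\hat p_t$ converges to $\ps$ almost surely.

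\section{Supervisory observer with a predetermined sampling policy} \label{sec:static}
\subsection{Description}
The multi-observer examines one pair of parameter values at a time: a \emph{candidate} $p$, and a \emph{probe} $p'$ which is used to look for evidence against $p$. A \emph{trial} of $(p,p')$ consists of $n$ consecutive blocks of $2L$ time steps each.

\subsubsection{Sampling of the parameter set}
Time is divided into epochs $k=1,2,\dots$. In epoch $k$, we let $\widehat\Theta$ be the $k$-grid of $\Theta$ and take $L=k$ and $n=k^k$. One trial is run for each $(p,p')\in\widehat\Theta\times\widehat\Theta$, in lexicographic order.

\subsubsection{Multi-observer}
Let $p^1=p^2=p$ and $p^3=p'$. At the first instant $\tau$ of each block, set $\hat x^j_\tau=x^\circ$ for $j\in\{1,2,3\}$. Within the block,
\begin{equation}
\hat x^j_{t+1}=f(\hat x^j_t,p^j,u_t,w^j_t),\qquad
\hat q^j_t:=g_{p^j}(\cdot|\hat x^j_t),\qquad
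\hat y_t=h(\hat x^1_t,p,v^1_t), \label{eq:observer}
\end{equation}
where $w^j_t$ and $v^1_t$ are new draws with the laws of $w_t$ and $v_t$. The measured output enters through the scalar weight
\begin{equation}
W_\tau=1,\qquad W_{t+1}=W_t\,\hat q^1_t(y_t)\,\hat q^2_t(y_t)\,\hat q^3_t(y_t). \label{eq:weight}
\end{equation}
None of these observers is expected to track $x_t$. The robustness that \cite{chong} requires of the implemented observers is required here of the optimal predictor only.

\begin{assum} \label{ass:forget}
There are a non-increasing sequence $\beta$ tending to zero and $\gamma\in\mathcal{K}_\infty$ such that, for all records, all $0\le\tau\le t$ and all $p,p'\in\Theta$,
\begin{equation}
\|q^p_{\tau,t}-q^{p'}_t\|_\infty\le\beta(t-\tau)+\gamma(|p-p'|). \label{eq:forget}
\end{equation}
\hfill$\Box$
\end{assum}

\subsubsection{Monitoring signal}
The second and third observers supply a function through which the simulated and measured outputs are compared:
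\begin{equation}
e_t:=(\hat q^2_t-\hat q^3_t)(\hat y_t)-(\hat q^2_t-\hat q^3_t)(y_t),\qquad
\mu(p,p'):=\frac{\sum_t W_te_t}{\sum_t W_t}. \label{eq:monitor}
\end{equation}
The sums run over the \emph{scoring instants} of the trial, which are the last $L$ instants of each block. Lemma \ref{lem:identity} in the Appendix shows that
\begin{equation}
\E[W_te_t\,|\,\F_t]=\E[W_t\,|\,\F_t]\,D_t,\qquad
D_t:=\big\langle q^p_{\tau,t}-q^{p'}_{\tau,t},\;q^p_{\tau,t}-q^\star_t\big\rangle. \label{eq:identity}
\end{equation}
This identity has no error term due to the size of the bank. If the candidate is close to $\ps$, then $D_t$ is small for every probe. If the probe is close to $\ps$, then $D_t$ is close to $\|q^p_t-q^\star_t\|^2$. The PE condition bounds this quantity from below.

\begin{assum} \label{ass:PE}
For every $\delta>0$, there are an integer $T\ge1$ and $\alpha>0$ such that, for all $t\ge0$ and all $p\in\Theta$ with $|p-\ps|\ge\delta$,
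\begin{equation}
\E\Big[\sum_{s=t}^{t+T-1}\|q^p_s-q^\star_s\|^2\,\Big|\,\F_t\Big]\ge\alpha\qquad\text{almost surely}. \label{eq:PE}
\end{equation}
\hfill$\Box$
\end{assum}

We call the excitation \emph{quadratic} if, for some fixed $T$ and $\alpha>0$, the left-hand side of \eqref{eq:PE} is almost surely at least $\alpha|p-\ps|^2$ for all $t$ and all $p\in\Theta$.

Let $\Prob_p$ be the law of all variables when the true parameter is $p$, with $\nu$ and the feedback unchanged. The next result shows that Assumption \ref{ass:PE} holds whenever some estimator, with no limit on its memory, can locate the parameter within a uniformly bounded time.

\begin{prop} \label{prop:necessary}
Let Assumption \ref{ass:sensor} hold. Suppose that for every $\delta>0$ there is $T$ such that, for every $t$, some $\F_{t+T}$-measurable estimate $\bar p$ satisfies $\Prob_p(|\bar p-p|<\delta/2\,|\,\F_t)\ge2/3$ almost surely for all $p\in\Theta$. Then Assumption \ref{ass:PE} holds. \hfill$\Box$
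\end{prop}

\subsubsection{Selection criterion and parameter estimate}
At the end of the epoch, the supervisor selects
\begin{equation}
\arg\min_{p\in\widehat\Theta}\mu(p),\qquad\text{where}\quad\mu(p):=\max_{p'}\mu(p,p'). \label{eq:select}
\end{equation}
The maximum is over the probes tried against $p$, and ties are broken lexicographically. The estimate $\hat p_t$ equals the selected value throughout the next epoch, and equals $p_c$ during the first one.

Both sums in \eqref{eq:monitor} and both extrema in \eqref{eq:select} are updated as the trials proceed, and the grid is traversed with counters. The estimator therefore has order $3n_x+O(n_p)$ and stores no past input or output. Its counters grow with time, as in any algorithm with decreasing gains.

\subsection{Convergence guarantees}
\begin{thm} \label{thm:static}
Let Assumptions \ref{ass:sensor}--\ref{ass:PE} hold for system \eqref{eq:plant}. Then the estimator \eqref{eq:observer}, \eqref{eq:weight}, \eqref{eq:monitor}, \eqref{eq:select} satisfies
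\begin{equation}
\lim_{t\to\infty}\hat p_t=\ps\qquad\text{almost surely}.
\end{equation}
\hfill$\Box$
\end{thm}

The estimator uses none of the constants in the assumptions, and needs neither derivatives nor transition densities.

\begin{rem}
A state estimate is obtained from one more observer $\hat x_{t+1}=\hat f(\hat x_t,\hat p_t,u_t,y_t)$. Suppose that $\hat f$ is a uniform contraction in $\hat x$ with factor $a_0<1$, and is uniformly Lipschitz in $p$ with constant $b_0$. The distance $d_t$ to the same observer run with $\ps$ obeys $d_{t+1}\le a_0d_t+b_0|\hat p_t-\ps|$. It thus tends to zero, and it inherits the rate of Theorem \ref{thm:dynamic} below.
\end{rem}

\section{Supervisory observer with a dynamic sampling policy} \label{sec:dynamic}
The previous scheme is slow for three reasons. The relative variance of $W_t$ grows exponentially along a block, the whole of $\Theta$ is searched at the finest resolution, and $D_t$ is quadratic in the parameter error. We address these by resampling, by zooming in, and by moving the probes away from the candidate.

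\subsection{Description}
Each observer is replaced by a group of $N$ observers, and two groups are added, with $p^4=p$ and $p^5=p'$. At the start of each block, all states $\hat x^{j,i}$ are set to $x^\circ$, where $j\in\{1,\dots,5\}$ and $i\in\{1,\dots,N\}$. Once $(y_t,u_t)$ is available, each observer $(j,i)$ independently draws an index $i'$ with probability proportional to $g_{p^j}(y_t|\hat x^{j,i'}_t)$. Then
\begin{equation}
\hat x^{j,i}_{t+1}=f(\hat x^{j,i'}_t,p^j,u_t,w^{j,i}_t),\qquad
\hat q^j_t:=\frac1N\sum_{i=1}^N g_{p^j}(\cdot|\hat x^{j,i}_t). \label{eq:groups}
\end{equation}
Each group is thus a bootstrap particle filter. The output $\hat y_t$ is simulated from a uniformly chosen member of the first group, and \eqref{eq:weight} is replaced by
\begin{equation}
W_\tau=1,\qquad W_{t+1}=W_t\,\frac{\hat q^1_t(y_t)\,\hat q^2_t(y_t)\,\hat q^3_t(y_t)}{\hat q^4_t(y_t)^2\,\hat q^5_t(y_t)}. \label{eq:weight2}
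\end{equation}
The denominator comes from separate groups, which preserves \eqref{eq:identity}. The monitoring signal is still \eqref{eq:monitor}.

The design parameters are $N$, an integer $\ell\ge1$ and a number $\varepsilon>0$. In epoch $k$, we take
\begin{equation}
L=\ell k,\qquad n=\lceil2^{(2+\varepsilon)k}\rceil,\qquad M=k^4. \label{eq:schedule}
\end{equation}
Starting from $c_0=p_c$, the epoch runs through the stages $i=0,\dots,k-1$ as follows.
\begin{itemize}
\item Let $r_i:=2^{-i}\Delta$, and let $\widehat\Theta$ be the $M$-grid of $\mathcal{H}(c_i,r_i)\cap\Theta$.
\item For each $(p,p'')\in\widehat\Theta\times\widehat\Theta$, run a trial with candidate $p$ and probe
\begin{equation}
p'=p+\kappa_i(p''-p),\qquad\kappa_i:=\max\{1,(Mr_i)^{-1}\}. \label{eq:probe}
\end{equation}
\item Let $c_{i+1}$ be the candidate selected by \eqref{eq:select}.
\end{itemize}
The estimate $\hat p_t$ equals $c_k$ throughout the next epoch. Every epoch restarts from $\Theta$, so a wrong selection has no lasting effect. The order of the estimator is $5Nn_x+O(n_p)$.

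A probe may leave $\Theta$ by at most $2/M$. We therefore assume that the model is defined on an open hypercube $\Theta'\supset\Theta$, and we begin with the first $k$ for which the closed $2/M$-neighbourhood of $\Theta$ lies in $\Theta'$.

\begin{assum} \label{ass:regular}
Assumption \ref{ass:sensor} holds on $\Theta'$, and $P_{p,u}(x,\cdot)$ has a density $m_p(\cdot|x,u)$ with respect to a fixed $\sigma$-finite measure. There are $V:X\to[1,\infty)$ with $\nu(V)<\infty$ and $\theta\in(0,1)$ such that, after increasing $K$ if necessary, the following holds for all $p\in\Theta'$ and $u\in U$.
\begin{enumerate}
\item $P_{p,u}V\le KV^\theta$.
\item For every $R\ge1$ there is $c_R\in(0,1)$, independent of $p$ and $u$, such that $c_R\le m_p(x'|x,u)\le c_R^{-1}$ whenever $V(x)\le R$ and $V(x')\le R$.
\item The functions $\log m_p(x'|x,u)$ and $\log g_p(y|x)$ are twice continuously differentiable in $p$. Their first and second derivatives are bounded by $K(1+\log V(x)+\log V(x'))$ and $K(1+\log V(x))$, respectively. \hfill$\Box$
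\end{enumerate}
\end{assum}

The density $m_p$ is used in the analysis only.

\begin{prop} \label{prop:regular}
Assumption \ref{ass:regular} implies Assumption \ref{ass:forget}, with $\beta(j)=C\rho^j$ and $\gamma(r)=Cr$ for some $C>0$ and $\rho\in(0,1)$. \hfill$\Box$
\end{prop}

\subsection{Convergence guarantees}
\begin{thm} \label{thm:dynamic}
Let Assumption \ref{ass:regular} hold for system \eqref{eq:plant}, and let the excitation be quadratic. There is $\ell^\star$ such that, for any $\ell\ge\ell^\star$ and $\varepsilon>0$, there is $N^\star$ with the following property. For any fixed $N\ge N^\star$, the estimator \eqref{eq:monitor}, \eqref{eq:select}, \eqref{eq:groups}--\eqref{eq:probe} satisfies, almost surely,
\begin{equation}
|\hat p_t-\ps|=O(t^{-a})\qquad\text{for all }a<\frac1{2+\varepsilon}. \label{eq:rate}
\end{equation}
The numbers $\ell^\star$ and $N^\star$ do not depend on $\ps$, on the feedback or on the excitation constants. For given $\ell$, one can take $N^\star=1$ if $\varepsilon$ is large enough. \hfill$\Box$
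\end{thm}

Since $\varepsilon$ is arbitrary, every exponent below $1/2$ is attained at fixed order. Unlimited memory does not allow a larger one.

\begin{prop} \label{prop:lower}
Under Assumption \ref{ass:regular}, there is $c>0$ such that, for any feedback, any $t\ge1$ and any $\F_t$-measurable estimate $\bar p$, we have $\sup_{p\in\Theta}\Prob_p(|\bar p-p|\ge c\,t^{-1/2})\ge1/4$. \hfill$\Box$
\end{prop}

\section{Applications} \label{sec:appl}
We verify the assumptions on the model for two classes of systems, and then reduce the PE condition to identifiability.

\subsection{Contracting systems}
In the first class, the process noise may be degenerate or absent.

\begin{prop} \label{prop:contracting}
Let Assumption \ref{ass:sensor} hold and let $X$ be bounded. Suppose that there are a norm $|\cdot|_o$, $a\in(0,1)$ and $b>0$ such that, for all values of the arguments,
\begin{align*}
|f(x,p,u,w)-f(x',p',u,w)|_o&\le a|x-x'|_o+b|p-p'|,\\
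|\log g_p(y|x)-\log g_{p'}(y|x')|&\le b|x-x'|_o+b|p-p'|.
\end{align*}
Then Assumption \ref{ass:forget} holds. \hfill$\Box$
\end{prop}

\subsection{Dissipative systems with Gaussian noise}
The second class requires no contraction, so the noise-free dynamics may oscillate or be multistable. Let $X=\mathbb{R}^{n_x}$ and
\begin{equation}
x_{t+1}=\bar f(x_t,\ps,u_t)+\Sigma(\ps)w_t, \label{eq:gauss}
\end{equation}
where $w_t$ is standard Gaussian. The sensor is scalar, with range $Y=[-\bar y,\bar y]$. Let $\lambda$ be the average of $\delta_{-\bar y}$, $\delta_{\bar y}$ and the uniform law on $Y$. With probability $1-\epsilon_o$, the output is
\begin{equation}
y_t=\mathrm{sat}\big(\bar h(x_t,\ps)+\sigma\bar v_t\big), \label{eq:clipped}
\end{equation}
where $\mathrm{sat}$ is the projection onto $Y$, $\sigma>0$ and $\bar v_t$ is standard Gaussian. With probability $\epsilon_o\in[0,1)$, it is an outlier drawn from $\lambda$. Clipping and outliers can be added in software to an ordinary Gaussian sensor, provided that the controller, if there is one, receives only the processed signal.

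\begin{prop} \label{prop:gauss}
Suppose that the following holds for all $x$, all $u\in U$ and all $p\in\Theta'$, for some norm $|\cdot|_o$, $a\in(0,1)$ and $b>0$.
\begin{enumerate}
\item $|\bar f(x,p,u)|_o\le a|x|_o+b$.
\item $\bar f$ and $\bar h$ are twice continuously differentiable in $p$, with first and second derivatives bounded by $b(1+|x|)$.
\item $\Sigma$ is invertible and twice continuously differentiable on the closure of $\Theta'$.
\item Either $\epsilon_o>0$ or $\bar h$ is bounded.
\end{enumerate}
Then system \eqref{eq:gauss}--\eqref{eq:clipped} satisfies Assumptions \ref{ass:sensor}, \ref{ass:forget} and \ref{ass:regular}. \hfill$\Box$
\end{prop}

\subsection{Dithered feedback}
Fix a probability measure $\varrho$ on $U$, and consider the open-loop experiment with i.i.d.\ inputs of law $\varrho$. Let $\mathrm{KL}_t(p)$ be the Kullback--Leibler divergence of the law of its first $t$ pairs $(y_s,u_s)$ under $\ps$ from their law under $p$. Put $\mathcal{I}(p):=\limsup_{t\to\infty}\mathrm{KL}_t(p)/t$. Positivity of this rate for $p\ne\ps$ is the identifiability property behind the consistency of offline maximum likelihood \cite{douc2011}. A quadratic lower bound plays the role of a nonsingular Fisher information.

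\begin{prop} \label{prop:dither}
Let Assumption \ref{ass:regular} hold, and suppose that the actual input satisfies $\Prob(u_t\in\cdot\,|\,\F_t,y_t)\ge\epsilon_u\varrho$ for all $t$, with $\epsilon_u>0$. If $\mathcal{I}(p)>0$ for all $p\in\Theta\setminus\{\ps\}$, then Assumption \ref{ass:PE} holds. If $\mathcal{I}(p)\ge c|p-\ps|^2$ on $\Theta$ for some $c>0$, then the excitation is quadratic. \hfill$\Box$
\end{prop}

The condition on the input holds for any bounded control signal to which a nondegenerate Gaussian dither is added before saturation. It also holds for systems without input, where $U$ is a single point.

\section{Illustrative example: A stochastic neural mass model} \label{sec:example}
The model of Jansen and Rit \cite{jansen} is written in \cite[Section VII]{chong} in the form $\dot x=Ax+\psi(x,p,u)$, with $x\in\mathbb{R}^6$ and a linear output. The matrix $A$ consists of three Hurwitz second-order blocks, one for each neuronal population. The term $\psi$ is built from sigmoids and from $u$. It is affine in the two synaptic gains $p$, with coefficients that are bounded when $u$ is bounded. The rectangle of admissible gains becomes a hypercube after scaling.

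In \cite{chong}, the whole input of the cortical column is measured. Here, $u$ is a bounded stimulation that may depend on the recorded signal. Unmeasured activity is modelled by an independent white noise in each population, as in \cite{ableidinger}. The exponential Euler discretisation with step $t_s$ is
\begin{equation}
x_{t+1}=e^{At_s}x_t+\Big(\int_0^{t_s}e^{As}ds\Big)\psi(x_t,\ps,u_t)+\Sigma w_t. \label{eq:JR}
\end{equation}
The matrix $\Sigma$ is invertible because each block of $A$ is controllable from its noise. Moreover, $e^{At_s}$ is a contraction in a suitable norm. With the sensor \eqref{eq:clipped} and any $\epsilon_o>0$, Proposition \ref{prop:gauss} applies to \eqref{eq:JR} for every bounded range of gains, including those that produce oscillations.

Consequently, under any dithered stimulation policy, three copies of \eqref{eq:JR} recover the gains exactly if $\mathcal{I}(p)>0$ for $p\ne\ps$. Theorem \ref{thm:dynamic} applies if $\mathcal{I}$ has a quadratic lower bound. We have not verified these two identifiability conditions for this model.

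\section{Conclusions} \label{sec:concl}
For the systems considered here, the absence of a finite-dimensional optimal filter does not impose an error margin on recursive parameter estimation. Under Assumptions \ref{ass:sensor}--\ref{ass:PE}, three copies of the model give global almost sure convergence in closed loop. Under Assumption \ref{ass:regular} and quadratic excitation, a bank of fixed size comes arbitrarily close to the optimal exponent.

Two questions remain open. The first is whether a fixed bank can attain the exponent $1/2$ itself under unknown feedback. The second is whether the lower bound in Assumption \ref{ass:sensor} can be removed, so that the controller may use unprocessed Gaussian measurements.

\appendix
Throughout, $C$ denotes a finite constant which may change from line to line. It does not depend on time, on the epoch, on the record or on the parameter values under trial.

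\subsection{Proof of Proposition \ref{prop:necessary}}
The laws $\Prob_p$ and $\Prob_{\ps}$ are equivalent on each $\F_t$, with density ratio $\prod_{s<t}q^p_s(y_s)/q^\star_s(y_s)$. We have
\[
\int q^\star_s\log\frac{q_s^\star}{q_s^p}\,d\lambda\le\int\frac{(q^\star_s-q^p_s)^2}{q^p_s}\,d\lambda\le K\|q^p_s-q^\star_s\|^2.
\]
Hence the Kullback--Leibler divergence between the two conditional laws on $\F_{t+T}$ given $\F_t$ is at most
\begin{equation}
K\,\E\Big[\sum_{s=t}^{t+T-1}\|q^p_s-q^\star_s\|^2\,\Big|\,\F_t\Big]. \label{eq:KL}
\end{equation}
If $|p-\ps|\ge\delta$, the event $|\bar p-\ps|<\delta/2$ has conditional probability at least $2/3$ under $\ps$ and at most $1/3$ under $p$. Pinsker's inequality gives \eqref{eq:PE} with $\alpha=2/(9K)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:static}}
Lemma \ref{lem:identity} establishes \eqref{eq:identity}. Lemma \ref{lem:monitor} shows that the monitoring signal is close to a weighted average of $D_t$, and that the weighting preserves PE. Both lemmas cover both multi-observers, since that of Section \ref{sec:static} is the case $N=1$ with groups $4$ and $5$ removed. Candidates and probes take countably many values, so Assumption \ref{ass:PE} can be applied to them.

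Consider a block that starts at $\tau$. Let $\G$ be generated by $\F_\tau$ and by the outputs, inputs and controller draws in the block. For $t$ in the block, $\F_t\subset\G$. Put $\omega_t:=\E[W_t|\G]$.

\begin{lem} \label{lem:identity}
Under Assumption \ref{ass:sensor}, $\omega_t$ is $\F_t$-measurable, $K^{-6}\le\omega_{t+1}/\omega_t\le K^6$ within the block, and $\E[W_te_t|\F_t]=\omega_tD_t$. For the weight \eqref{eq:weight2}, we also have $\omega_t\ge1$. \hfill$\Box$
\end{lem}

\begin{proof}
The estimator's draws in the block are independent of $\G$. Given $\G$, the groups are therefore independent and are driven by a fixed record. Let $\hat\eta^j_t$ be the empirical law of group $j$, and let $\hat Z^j_t:=\prod_{s=\tau}^{t-1}\hat q^j_s(y_s)$. Given $\G$ and the past of the group, the conditional mean of $\hat q^j_t(y_t)\hat\eta^j_{t+1}(\varphi)$ is $\hat\eta^j_t\big(g_{p^j}(y_t|\cdot)P_{p^j,u_t}\varphi\big)$. By induction, we obtain the well-known identity $\E[\hat Z^j_t\hat\eta^j_t(\varphi)|\G]=Z^{p^j}_{\tau,t}\pi^{p^j}_{\tau,t}(\varphi)$ \cite{delmoral}. In particular,
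\begin{equation}
\E[\hat Z^j_t|\G]=Z^{p^j}_{\tau,t},\qquad
\E[\hat Z^j_t\hat q^j_t(y)|\G]=Z^{p^j}_{\tau,t}\,q^{p^j}_{\tau,t}(y). \label{eq:unbiased}
\end{equation}
We have $W_t=\hat Z^1_t\hat Z^2_t\hat Z^3_t\,\Xi_t$, where $\Xi_t=1$ for \eqref{eq:weight} and $\Xi_t=(\hat Z^4_t)^{-2}(\hat Z^5_t)^{-1}$ for \eqref{eq:weight2}. Thus
\[
\omega_t=(Z^p_{\tau,t})^2Z^{p'}_{\tau,t}\,\E[\Xi_t|\G].
\]
This depends only on $(p,p')$ and on the record before time $t$. In the second case, it is at least $1$ by Jensen's inequality. The bounds on $\omega_{t+1}/\omega_t$ follow from the same bounds on $W_{t+1}/W_t$.

Given the states of the observers, $\hat y_t$ has density $\hat q^1_t$. Averaging over $\hat y_t$ replaces $e_t$ by $\langle\hat q^2_t-\hat q^3_t,\hat q^1_t\rangle-(\hat q^2_t-\hat q^3_t)(y_t)$. No term contains two densities from the same group. By independence and \eqref{eq:unbiased},
\[
\E[W_te_t|\G]=\omega_t\Big(\big\langle q^p_{\tau,t}-q^{p'}_{\tau,t},q^p_{\tau,t}\big\rangle-(q^p_{\tau,t}-q^{p'}_{\tau,t})(y_t)\Big).
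\]
The conclusion follows because $y_t$ has density $q^\star_t$ given $\F_t$.
\end{proof}

For a given trial and a bounded adapted process $(\xi_t)$, define
\begin{equation}
\Av(\xi):=\frac{\sum_t\E[\omega_t\xi_t\,|\,\F_{\tau(t)}]}{\sum_t\E[\omega_t\,|\,\F_{\tau(t)}]}, \label{eq:average}
\end{equation}
where the sums run over the scoring instants and $\tau(t)$ is the start of the block containing $t$. The random functional $\Av$ is linear and monotone, and $\Av(1)=1$.

\begin{lem} \label{lem:monitor}
Under Assumption \ref{ass:sensor}, the following holds for every trial.
\begin{enumerate}
\item Suppose that $\omega_t\ge\underline\omega$ and $\E[W_t^2|\G]\le\Gamma\underline\omega^2$ throughout the trial, for constants $\underline\omega,\Gamma>0$. Then, for all $\zeta>0$,
\begin{equation}
\Prob\big(|\mu(p,p')-\Av(D)|>\zeta\big)\le\frac{72K^4\Gamma}{n\zeta^2}. \label{eq:chebyshev}
\end{equation}
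\item Suppose that $\xi\ge0$, that $\E[\sum_{s=t}^{t+T-1}\xi_s|\F_t]\ge\alpha$ for all $t$ in the trial, and that $L\ge T$. Then $\Av(\xi)\ge b_T\alpha$, where $b_T:=K^{-24T}/(2T)$. \hfill$\Box$
\end{enumerate}
\end{lem}

\begin{proof}
1) Write $\mu=S_1/S_0$ as in \eqref{eq:monitor} and $\Av(D)=\bar S_1/\bar S_0$ as in \eqref{eq:average}. By Lemma \ref{lem:identity}, each $S_i-\bar S_i$ is a sum of $n$ martingale differences, one for each block. Since $|e_t|\le2K$, each difference has variance at most $4K^2L^2\Gamma\underline\omega^2$. Also $\bar S_0\ge nL\underline\omega$. By Chebyshev's inequality, $|S_i-\bar S_i|\le\zeta\bar S_0/(3K)$ for $i\in\{0,1\}$, except on an event whose probability is bounded as in \eqref{eq:chebyshev}. Outside this event, as $|\mu|\le2K$,
\[
|\mu-\Av(D)|=\frac{|\mu(\bar S_0-S_0)+S_1-\bar S_1|}{\bar S_0}\le\frac{(2K+1)\zeta}{3K}\le\zeta.
\]

2) Split the scoring instants of each block into intervals with lengths in $[T,2T)$. On an interval that starts at $t$, Lemma \ref{lem:identity} gives $K^{-12T}\le\omega_s/\omega_t\le K^{12T}$. Summing over this interval,
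\[
\E\Big[\sum_s\omega_s\xi_s\Big|\F_t\Big]\ge K^{-12T}\alpha\,\omega_t\ge b_T\alpha\,\E\Big[\sum_s\omega_s\Big|\F_t\Big].
\]
It remains to condition on $\F_{\tau(t)}$ and to add over the intervals.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:static}]
In epoch $k$, we have $K^{-6k}\le W_t\le K^{6k}$, so \eqref{eq:chebyshev} holds with $\Gamma=K^{24k}$. There are $k^{2n_p}$ trials, and $\sum_kk^{2n_p+2}K^{24k}k^{-k}<\infty$. By the Borel--Cantelli lemma, almost surely, all trials of all sufficiently late epochs satisfy $|\mu(p,p')-\Av(D)|\le1/k$.

Let $p^\circ\in\widehat\Theta$ satisfy $|p^\circ-\ps|\le\Delta/k$, and put $\epsilon_k:=\beta(k)+\gamma(\Delta/k)$, which tends to zero. At every scoring instant, \eqref{eq:forget} gives
\[
\|q^{p^\circ}_{\tau,t}-q^\star_t\|\le\epsilon_k,\qquad\|q^p_{\tau,t}-q^p_t\|\le\epsilon_k\quad\text{for all }p\in\Theta.
\]
Any two predictive densities differ by at most $K$. For the candidate $p^\circ$ and any probe, we thus have $|D_t|\le K\epsilon_k$. Hence
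\begin{equation}
\mu(p^\circ)\le K\epsilon_k+1/k. \label{eq:good}
\end{equation}
For any candidate $p$ and the probe $p^\circ$, we have $D_t\ge\|q^p_t-q^\star_t\|^2-3K\epsilon_k$. Fix $\delta>0$, and take $T$ and $\alpha$ from Assumption \ref{ass:PE}. If $k\ge T$ and $|p-\ps|\ge\delta$, item 2) of Lemma \ref{lem:monitor} yields
\[
\mu(p)\ge\mu(p,p^\circ)\ge b_T\alpha-3K\epsilon_k-1/k.
\]
For large $k$, this exceeds the bound in \eqref{eq:good}, so the selected candidate is within $\delta$ of $\ps$. Since $\delta$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Proofs of Propositions \ref{prop:regular} and \ref{prop:lower}}
Assumption \ref{ass:regular} is in force in this subsection and the next. Lemmas \ref{lem:forgetting}--\ref{lem:particles} concern a fixed record, and their constants are uniform in the record and in $p\in\Theta'$. By the \emph{posterior} law of the chain in \eqref{eq:predictor}, we mean its law reweighted by $\prod_sg_p(y_s|X_s)$ and normalised. With $j$ factors, its density with respect to the original law is at most $K^{2j}$.

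\begin{lem} \label{lem:drift}
Let $\mathcal{V}_s\ge1$ be a process whose conditional mean at time $s+1$, given the past, is at most $K_1\mathcal{V}_s^\theta$, where $K_1\ge1$. Then
\begin{equation}
\E\prod_{s=0}^j\mathcal{V}_s^{1-\theta}\le K_1^j\,\E\mathcal{V}_0. \label{eq:multiplicative}
\end{equation}
Moreover, for all $J\ge1$, the conditional mean of $\mathcal{V}_{s+J}$ given the past at time $s$ is at most $K_1^{1/(1-\theta)}\mathcal{V}_s^\theta$. \hfill$\Box$
\end{lem}

\begin{proof}
The process $K_1^{-j}\mathcal{V}_j\prod_{s<j}\mathcal{V}_s^{1-\theta}$ is a supermartingale, which gives \eqref{eq:multiplicative}. Iterating Jensen's inequality bounds the second conditional mean by $K_1^{1+\theta+\dots+\theta^{J-1}}\mathcal{V}_s^{\theta^J}$.
\end{proof}

The lemma applies to $V(X_s)$ with $K_1=K$. Reweighting by one observation multiplies a probability measure by at most $K^2$. By Jensen's inequality, the lemma therefore also applies, with $K_1=K^3$, to $\hat\eta^j_s(V)$ and to the deterministic sequence $\pi^p_{\tau,s}[\eta](V)$. In particular,
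\begin{equation}
\pi^p_{\tau,t}[\eta](V)\le C\eta(V). \label{eq:moment}
\end{equation}

The next lemma uses the pair-chain argument of \cite{douc2009}. We give the proof because we need uniformity in the record and an arbitrarily large rate in the second term.

\begin{lem} \label{lem:forgetting}
For every $b>0$ there is $\rho_b\in(0,1)$ such that, for all probability measures $\eta,\eta'$ and all $j\ge0$,
\[
\|q^p_{\tau,\tau+j}[\eta]-q^p_{\tau,\tau+j}[\eta']\|_\infty\le K\Big(\rho_b^j+\big(\eta(V)+\eta'(V)\big)e^{-bj}\Big).
\]
\hfill$\Box$
\end{lem}

\begin{proof}
Take $\tau=0$ and $j\ge1$, and omit $p$. Fix $y$ and let $\mathcal{S}:=\{V\le R\}$, with $R$ to be chosen. This set has finite reference measure by item 2) of Assumption \ref{ass:regular}. Put $\varphi_j(x,x'):=g(y|x)-g(y|x')$ and, for $s<j$,
\[
\varphi_s(x,x'):=g(y_s|x)g(y_s|x')\iint m(z|x,u_s)\,m(z'|x',u_s)\,\varphi_{s+1}(z,z')\,dz\,dz'.
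\]
The difference of the two predictors at $y$ equals $(\eta\otimes\eta')(\varphi_0)/(Z_{0,j}[\eta]Z_{0,j}[\eta'])$.

Every $\varphi_s$ is bounded and antisymmetric, so its integral over $\mathcal{S}\times\mathcal{S}$ vanishes. Let $I$ be the indicator of the condition $x,x',z,z'\in\mathcal{S}$. Subtracting $c_R^2I$ from the product of the two transition densities does not change $\varphi_s$. The resulting kernel lies between $0$ and $(1-c_R^4I)$ times the original one. Since $|\varphi_j|\le K$, the difference of the predictors is at most
\[
K\,\bar\E\big[(1-c_R^4)^{H}\big]
\]
in absolute value. Here $\bar\E$ refers to two independent chains $X,X'$ with the posterior laws, and $H$ counts the $s<j$ for which $X_s,X'_s,X_{s+1},X'_{s+1}\in\mathcal{S}$.

Each instant that a chain spends outside $\mathcal{S}$ excludes at most two values of $s$. If $H<j/2$, one of the chains therefore spends more than $j/8$ of the instants $0,\dots,j$ outside $\mathcal{S}$. By \eqref{eq:multiplicative} and Markov's inequality, the posterior probability of this event for $X$ is at most $K^{3j}R^{-(1-\theta)j/8}\eta(V)$. The same bound holds for $X'$ with $\eta'$. Choose $R$ with $K^3R^{-(1-\theta)/8}\le e^{-b}$, and let $\rho_b:=(1-c_R^4)^{1/2}$.
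\end{proof}

Let $\rho:=\max\{\rho_1,e^{-1}\}$. Lemma \ref{lem:forgetting}, \eqref{eq:semigroup} and \eqref{eq:moment} give, for $0\le\tau\le s\le t$,
\begin{equation}
\|q^p_t-q^p_{s,t}\|_\infty+\|q^p_{\tau,t}-q^p_{s,t}\|_\infty\le C\rho^{t-s}. \label{eq:expforget}
\end{equation}

\begin{lem} \label{lem:smooth}
The predictors have the following properties.
\begin{enumerate}
\item For $\eta\in\{\delta_{x^\circ},\nu\}$ and $j=t-\tau+1$, the first and second derivatives of $q^p_{\tau,t}[\eta](y)$ in $p$ are bounded on $\Theta'$ by $Cj$ and $Cj^2$, respectively.
\item On $\Theta$, the map $p\mapsto q^p_t-q^p_{s,t}$ is Lipschitz for $\|\cdot\|_\infty$ with constant $C\rho^{(t-s)/3}$, and $p\mapsto q^p_t$ is Lipschitz with constant $C$. \hfill$\Box$
\end{enumerate}
\end{lem}

\begin{proof}
1) The value $q^p_{\tau,t}[\eta](y)$ is the ratio $Z^p_{\tau,t+1}[\eta]/Z^p_{\tau,t}[\eta]$, with $y_t$ replaced by $y$, and it is at most $K$. It suffices to bound the derivatives of $\log Z$ for these two integrals.

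Each $Z$ is an integral of $e^{\Phi(p)}$ over paths, where $\Phi$ is a sum of terms $\log m_p$ and $\log g_p$. The first two derivatives of $\Phi$ are bounded by $C\Lambda$, with $\Lambda:=\sum_{s=\tau}^t(1+\log V(X_s))$. By \eqref{eq:multiplicative}, the posterior mean of $e^{(1-\theta)\Lambda}$ is at most $C^j$. Integrating the resulting tail bound shows that the posterior mean of $\Lambda^2$ is at most $Cj^2$. As $e^{\Phi(p')}\le e^{\Phi(p)+C\Lambda|p'-p|}$, the exponential moment also justifies differentiation under the integral. The gradient of $\log Z$ is the posterior mean of $\nabla\Phi$. Its Hessian is the posterior mean of $\nabla^2\Phi$ plus the posterior covariance of $\nabla\Phi$. The bounds follow.

2) Write
\[
q^p_t-q^p_{s,t}=(q^p_t-q^p_{0,t})+\sum_{j=t-s}^{t-1}(q^p_{t-j-1,t}-q^p_{t-j,t}),
\]
and give the first term the index $j=t$. On $\Theta'$, the term of index $j$ is bounded by $C\rho^j$ because of \eqref{eq:expforget}, and its second derivatives are bounded by $C(j+2)^2$. Choose $h_0>0$ such that $\mathcal{H}(p,h_0)\subset\Theta'$ for all $p\in\Theta$. Taylor's formula with step $h_0\rho^{j/2}$ bounds the first derivatives of this term on $\Theta$ by $C(j+2)^2\rho^{j/2}$. Summing over $j\ge t-s$ proves the first claim. For the second, take $s=t$ and note that $q^p_{t,t}=g_p(\cdot|x^\circ)$ is Lipschitz in $p$.
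\end{proof}

Proposition \ref{prop:regular} follows from \eqref{eq:expforget} and item 2) of Lemma \ref{lem:smooth}.

For Proposition \ref{prop:lower}, take two points of $\Theta$ at distance $2ct^{-1/2}$, with $c\le\Delta$. By \eqref{eq:KL} and Lemma \ref{lem:smooth}, the divergence between the corresponding laws on $\F_t$ is at most $Cc^2$. For small $c$, their total variation distance is at most $1/2$. An estimate cannot be at distance less than $ct^{-1/2}$ from both points. The two error probabilities therefore add up to at least $1/2$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:dynamic}}
We first show that a fixed group size makes the exponential growth rate of the moments of $W_t$ as small as desired. Variance bounds of this kind are known \cite{whiteley}. Because of the denominator in \eqref{eq:weight2}, we also need negative moments.

\begin{lem} \label{lem:particles}
For every $\chi>0$, there are $N^\star$ and $C_\chi$ such that any group of $N\ge N^\star$ observers with parameter $p$, started from $x^\circ$ at time $\tau$, satisfies
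\[
\E\big(\hat Z_t/Z^p_{\tau,t}\big)^{z}\le C_\chi e^{\chi(t-\tau)}\qquad\text{for all }t\ge\tau\text{ and }z\in[-4,4].
\]
\hfill$\Box$
\end{lem}

\begin{proof}
Take $\tau=0$, omit $p$ and the group index, and fix an integer $J$. Fewer than $J$ additional steps change the moment by a factor of at most $K^{8J}$, so we may assume that $t$ is a multiple of $J$. Let $t_i:=iJ$. By \eqref{eq:semigroup}, $\hat Z_t/Z_{0,t}=\prod_{i<t/J}A_iB_i$, where
\[
A_i:=\frac{\hat Z_{t_{i+1}}/\hat Z_{t_i}}{Z_{t_i,t_{i+1}}[\hat\eta_{t_i}]},\qquad
B_i:=\frac{Z_{t_i,t_{i+1}}[\hat\eta_{t_i}]}{Z_{t_i,t_{i+1}}[\pi_{0,t_i}]}.
\]

\emph{The factors $A_i$.} For $t_i\le s\le t_{i+1}$, the process
\[
\frac{\hat Z_s}{\hat Z_{t_i}}\,\frac{Z_{s,t_{i+1}}[\hat\eta_s]}{Z_{t_i,t_{i+1}}[\hat\eta_{t_i}]}
\]
is a martingale from $1$ to $A_i$, by the one-step identity in the proof of Lemma \ref{lem:identity}. As $Z[\eta]$ is linear in $\eta$, each new value is an average of $N$ conditionally independent variables bounded by $K^{2J}$. Given the past at time $t_i$, the variable $A_i$ thus has mean $1$ and variance at most $JK^{4J}/N$, and it lies in $[K^{-2J},K^{2J}]$. Hence there is $N^\star(J)$ such that the conditional mean of $A_i^{2z}$ is at most $2$ for all $N\ge N^\star(J)$ and $|z|\le4$. Then $\E\prod_iA_i^{2z}\le2^{t/J}$.

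\emph{The factors $B_i$.} By \eqref{eq:semigroup}, $B_i$ is a product of ratios of predictive densities. The logarithm is $K$-Lipschitz on $[K^{-1},K]$. Lemma \ref{lem:forgetting} with $b=8K^2/(1-\theta)$ and \eqref{eq:moment} give
\[
|\log B_i|\le K^2\sum_{j\ge0}\Big(\rho_b^j+\min\big\{1,C\hat\eta_{t_i}(V)e^{-bj}\big\}\Big)\le C+\frac{1-\theta}{8}\log\hat\eta_{t_i}(V).
\]
Thus $B_i^{2z}\le C\hat\eta_{t_i}(V)^{1-\theta}$. By the last claim of Lemma \ref{lem:drift}, the process $i\mapsto\hat\eta_{t_i}(V)$ satisfies the hypothesis of that lemma with $K_1=K^{3/(1-\theta)}$. By \eqref{eq:multiplicative}, $\E\prod_iB_i^{2z}\le C_0^{t/J}V(x^\circ)$, where $C_0$ depends neither on $J$ nor on $N$.

The Cauchy--Schwarz inequality bounds the moment by $(2C_0)^{t/(2J)}V(x^\circ)^{1/2}$. It remains to choose $J$ with $\log(2C_0)\le2J\chi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dynamic}]
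Choose $\ell^\star$ with $\rho^{\ell^\star}\le1/4$. Given $\ell\ge\ell^\star$ and $\varepsilon>0$, let $\chi:=\varepsilon\log2/(20\ell)$, and take $N^\star$ from Lemma \ref{lem:particles}.

\emph{Step 1: fluctuations.} Dividing each $\hat Z^j_t$ by $Z^{p^j}_{\tau,t}$ does not change $W_t$. The five groups are independent given $\G$, and $t-\tau<2L$. Lemma \ref{lem:particles} therefore gives
\[
\E[W_t^2|\G]\le C_\chi^5e^{10\chi L}=C_\chi^5\,2^{\varepsilon k/2}=:\Gamma.
\]
By Lemma \ref{lem:identity}, we can take $\underline\omega=1$. In stage $i$ of epoch $k$, we apply \eqref{eq:chebyshev} with $\zeta=\kappa_ir_i^2/k$. Since $\kappa_ir_i\ge1/M$, we have $\zeta\ge\Delta2^{-k}k^{-5}$. The probability in \eqref{eq:chebyshev} is then at most $Ck^{10}\Gamma2^{-\varepsilon k}$. The epoch contains $k^{8n_p+1}$ trials, so these probabilities are summable. Almost surely, all trials of all sufficiently late epochs satisfy
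\begin{equation}
|\mu(p,p')-\Av(D)|\le\kappa_ir_i^2/k. \label{eq:fluct}
\end{equation}
For arbitrary $N\ge1$, we can use $\Gamma=K^{24L}$ instead. This also gives \eqref{eq:fluct} when $\varepsilon\log2>24\ell\log K$, which accounts for the last claim of the theorem.

\emph{Step 2: one stage.} Write $r=r_i$ and $\kappa=\kappa_i$, and suppose that $|c_i-\ps|\le r$. This event is determined before the stage begins, and it holds for $i=0$. There is then a grid point $p^\circ$ with $|p^\circ-\ps|\le r/M$.

Fix a scoring instant $t$, and abbreviate $Q^p:=q^p_{\tau,t}$. Since $\rho^L\le4^{-k}\le Cr/M$, it follows from \eqref{eq:expforget} and Lemma \ref{lem:smooth} that, for all grid points $p$,
\begin{equation}
\|Q^p-q^p_t\|+\|Q^{p^\circ}-q^\star_t\|\le\frac{Cr}{M},\qquad
\|Q^p-q^\star_t\|+\|q^p_t-q^\star_t\|\le Cr. \label{eq:close}
\end{equation}
For the probe \eqref{eq:probe}, we claim that
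\begin{equation}
\big\|\kappa^{-1}(Q^p-Q^{p'})-(Q^p-Q^{p''})\big\|\le\frac{Ck^2r}{M}. \label{eq:taylor}
\end{equation}
The left-hand side vanishes if $\kappa=1$. Otherwise $\kappa r=1/M$. The linear terms of the Taylor expansions at $p$ cancel, and item 1) of Lemma \ref{lem:smooth} bounds the remainders by $Ck^2\kappa r^2$. This proves \eqref{eq:taylor}.

As $M=k^4$, \eqref{eq:close} and \eqref{eq:taylor} imply
\[
\big|\kappa^{-1}D_t-\langle Q^p-Q^{p''},Q^p-q^\star_t\rangle\big|\le Cr^2/k.
\]
We now use \eqref{eq:close} again. For $p=p^\circ$ and any $p''$, we get $\kappa^{-1}D_t\le Cr^2/k$. For any $p$ and $p''=p^\circ$, we get $\kappa^{-1}D_t\ge\|q^p_t-q^\star_t\|^2-Cr^2/k$. By \eqref{eq:fluct}, quadratic excitation and item 2) of Lemma \ref{lem:monitor}, as soon as $L\ge T$,
\[
\kappa^{-1}\mu(p^\circ)\le\frac{Cr^2}{k},\qquad
\kappa^{-1}\mu(p)\ge b_T\alpha|p-\ps|^2-\frac{Cr^2}{k}.
\]
The selected point satisfies $\mu(c_{i+1})\le\mu(p^\circ)$, so $b_T\alpha|c_{i+1}-\ps|^2\le Cr^2/k$. For $k$ beyond a threshold which does not depend on $i$, this gives $|c_{i+1}-\ps|\le r/2=r_{i+1}$.

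\emph{Step 3: the rate.} By induction on $i$, almost surely and for all large $k$, we have $|\hat p_t-\ps|\le2^{-k}\Delta$ throughout epoch $k+1$. Epoch $k$ lasts $2Lnk^{8n_p+1}$ steps, so epoch $k+1$ ends before time $Ck^{8n_p+3}2^{(2+\varepsilon)k}$. This proves \eqref{eq:rate}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:contracting}}
We use invariant cones, as in \cite{liverani}. Let $d$ be the diameter of $X$ for $|\cdot|_o$, and let $\mathcal{C}_c$ be the set of positive functions on $X$ whose logarithm is $c$-Lipschitz. Fix $c$ such that $c':=ac+b<c$. The operator $\mathcal{Q}_s\varphi:=g_p(y_s|\cdot)P_{p,u_s}\varphi$ maps $\mathcal{C}_c$ into $\mathcal{C}_{c'}$.

For $\varphi,\psi\in\mathcal{C}_{c'}$, the function $R:=\varphi(x^\circ)\psi/(\psi(x^\circ)\varphi)$ takes values in $[e^{-2cd},e^{2cd}]$ and is $2ce^{2cd}$-Lipschitz. Hence there is $\varsigma\in(0,1)$, depending only on $c$, $c'$ and $d$, such that $\varphi(1-\varsigma R)\in\mathcal{C}_c$. This function is $\varphi$ minus a const multiple of $\psi$. It is at most $\vartheta\varphi$, where $\vartheta:=1-\varsigma e^{-2cd}$.

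Start from $\varphi=g_p(y|\cdot)$ and $\psi=1$. For $s=t-1,\dots,\tau$, apply $\mathcal{Q}_s$ to both functions and then perform this subtraction. Applying $\mathcal{Q}_s$ does not increase $\sup\varphi/\psi$. With $\psi_\tau:=\mathcal{Q}_\tau\cdots\mathcal{Q}_{t-1}1$, we obtain a constant $A$ such that
\[
0\le\mathcal{Q}_\tau\cdots\mathcal{Q}_{t-1}g_p(y|\cdot)-A\psi_\tau\le K\vartheta^{t-\tau}\psi_\tau.
\]
Thus $q^p_{\tau,t}[\eta](y)\in[A,A+K\vartheta^{t-\tau}]$ for every $\eta$.

Two chains started at $x^\circ$, with parameters $p$ and $p'$ and the same noise, stay within $b|p-p'|/(1-a)$ of each other. The corresponding values of $\log Z$ over $j$ steps differ by at most $Cj|p-p'|$. Passing through $q^p_{t-j,t}$ and $q^{p'}_{t-j,t}$, we get, for $0\le j\le t-\tau$,
\[
\|q^p_{\tau,t}-q^{p'}_t\|_\infty\le2K\vartheta^j+C(j+1)|p-p'|.
\]
The choice $j=\min\{t-\tau,\lceil|p-p'|^{-1/2}\rceil\}$ gives \eqref{eq:forget} with $\beta(j)=2K\vartheta^j$ and $\gamma(r)=C\sqrt r$. \hfill$\Box$

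\subsection{Proof of Proposition \ref{prop:gauss}}
We verify the conditions on the dynamics and on the sensor with $V(x):=\exp(c|x|_o^2)$, where $c>0$ may be taken arbitrarily small. Assumption \ref{ass:regular} also requires $\nu(V)<\infty$, which items 1)--4) do not imply. Proposition \ref{prop:gauss}, and its use in Section \ref{sec:example}, must therefore be restricted to initial laws with $\E\exp(c|x_0|_o^2)<\infty$ for some $c>0$. This covers every deterministic, bounded or Gaussian initial state.

By convexity,
\[
|\bar f(x,p,u)+\Sigma(p)w|_o^2\le a|x|_o^2+\frac{(b+|\Sigma(p)w|_o)^2}{1-a}.
\]
For small $c$, this gives item 1) of Assumption \ref{ass:regular} with $\theta=a$. Item 2) holds because $m_p$ is a uniformly nondegenerate Gaussian density, whose mean is bounded on bounded sets of states. The first two derivatives of $\log m_p$ in $p$ are $O(1+|x|^2+|x'|^2)$, as item 3) requires.

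Consider the density of $\mathrm{sat}(\xi+\sigma\bar v_t)$ with respect to $\lambda$. It is a multiple of a Gaussian density inside $Y$, and a multiple of a Gaussian tail probability at $\pm\bar y$. It is bounded together with its first two derivatives in $\xi$, and it is bounded away from zero for bounded $\xi$. The density $g_p$ equals $\epsilon_o$ plus $1-\epsilon_o$ times this density at $\xi=\bar h(x,p)$. Assumption \ref{ass:sensor} thus holds on $\Theta'$, and the first two derivatives of $\log g_p$ are $O(1+|x|^2)$. Assumption \ref{ass:forget} follows from Proposition \ref{prop:regular}. \hfill$\Box$

\subsection{Proof of Proposition \ref{prop:dither}}
Let $\E^\circ$ refer to the open-loop experiment, and put $\mathcal{J}(p):=\limsup_t\E^\circ\|q^p_t-q^\star_t\|^2$. By \eqref{eq:KL}, $\mathcal{J}\ge\mathcal{I}/K$. By Lemma \ref{lem:smooth}, $\mathcal{J}$ is continuous on $\Theta$. Fix $\delta>0$ in the first case of the proposition, and take $\delta=0$ in the second. In both cases, there is $c_1>0$ such that $\mathcal{J}(p)>c_1^2|p-\ps|^2$ for all $p\ne\ps$ with $|p-\ps|\ge\delta$. For such $p$ and for $t\ge T$, let
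\[
d_t:=\frac{\|q^p_t-q^\star_t\|}{|p-\ps|},\qquad
\bar d_t:=\frac{\|q^p_{t-T,t}-q^{\ps}_{t-T,t}\|}{|p-\ps|}.
\]
By Lemma \ref{lem:smooth}, $d_t\le C$, and we can choose $T$, independently of $p$, so that $|d_t-\bar d_t|\le c_1/8$ on every record. The quantity $\bar d_t$ is a time-invariant function of the last $T$ pairs $(y_s,u_s)$. Let $\mathcal{B}\subset(Y\times U)^T$ be the set where it exceeds $3c_1/8$.

For some $s\ge T$, we have $\E^\circ d_s^2>c_1^2$. The open-loop probability that $d_s>c_1/2$ is then at least $c_2:=3c_1^2/(4C^2)$. On this event, the last $T$ pairs lie in $\mathcal{B}$. Their open-loop law has density at most $K^T$ with respect to $(\lambda\otimes\varrho)^{\otimes T}$, so this product measure gives $\mathcal{B}$ a mass of at least $c_2K^{-T}$.

In closed loop, the conditional law of the next $T$ pairs given $\F_t$ dominates $(\epsilon_u/K)^T(\lambda\otimes\varrho)^{\otimes T}$. If these pairs lie in $\mathcal{B}$, then $d_{t+T}>c_1/4$. Therefore
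\[
\E\big[\|q^p_{t+T}-q^\star_{t+T}\|^2\,\big|\,\F_t\big]\ge\frac{c_1^2c_2}{16}\Big(\frac{\epsilon_u}{K^2}\Big)^T|p-\ps|^2.
\]
Both claims follow, with the window length $T+1$. \hfill$\Box$

\end{document}
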